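\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern,microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\calE}{\mathcal E}
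\newcommand{\calM}{\mathcal M}
\newcommand{\pb}{\pi_b}
\newcommand{\pe}{\pi_e}
\title{\textbf{A Sharp Threshold for Off-Policy Evaluation\\
under History-Dependent Logging}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How strongly can a logger depend on history before off-policy evaluation
in a POMDP becomes intractable? We give an exact threshold. Let $C_F$ be
the behavior-marginal outcome-revealing constant, and let $\chi$ bound the
variance of an importance weight that makes the logger forget its past at
one stage. Assume action coverage $C_A$ and belief coverage $C_H$. If
$(C_F-1)\chi<1$, maximum likelihood evaluates every target policy from a
number of episodes quadratic in the horizon $H$. If $(C_F-1)\chi>1$ and
$C_A$ is a large enough constant, the minimax sample complexity is
$\Theta(C_A^{H-1}\epsilon^{-2}\log(1/\delta))$, so ordinary importance
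sampling is optimal up to a universal factor. This lower bound uses two
known candidates, two latent states, $C_H\le3$, and a logger that remembers
only its previous action. It is available for every $C_F>1$. A five-state
construction shows that the boundary $(C_F-1)\chi=1$ is also exponentially
hard. These results strengthen the lower bound of \citet{jajoo2026} to the
optimal rate and supply its converse.
\end{abstract}

\section{Introduction}
In off-policy evaluation (OPE), episodes generated by a logger are used to
predict the return of a different policy. Importance sampling does this in
any partially observable Markov decision process (POMDP), at a cost
exponential in the horizon \citep{precup2000}. Conditions on the latent
state can remove that cost \citep{uehara2023,zhang2024}. In particular,
action coverage, belief coverage, and multi-step outcome revealing give
polynomial sample complexity when the logger is memoryless
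\citep{zhang2025}. For some history-dependent loggers the same conditions
allow exponential complexity \citep{jajoo2026,luo2026}.

We locate the point at which one regime turns into the other. A logged
future can predict the current state for two reasons. The environment may
respond to the state, or the logger may act on a memory that is correlated
with it. Only the first kind of information survives when the logger's
memory is deleted. We measure the logger's dependence on its past by a
variance $\chi$, and show that memory alone cannot produce a revealing
constant below $1+1/\chi$. Any smaller constant makes evaluation tractable.
At that value and above it, the worst case has the exponential rate of
importance sampling.

\paragraph{Contributions.}
We prove that the worst-case sample complexity is polynomial in the horizon
if and only if $(C_F-1)\chi<1$, once the action and belief coverage
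constants exceed explicit values (Theorem~\ref{thm:main} and
Corollary~\ref{cor:rate}). Above the threshold, the lower bound matches
importance sampling simultaneously in the horizon, action coverage,
accuracy, and confidence. Below it, the guarantee holds for any finite model
class, for arbitrarily large observation spaces, and for all
history-dependent targets at once. The estimator does not need to know the
logger.

\paragraph{Relation to prior work and scope.}
\citet{jajoo2026} and \citet{luo2026} settle an open case of
\citet{zhang2025} by constructing hard families. The first has rate
$(3/2)^H$ with $C_A=6$. The second has rate $4^H$ with $C_A=8$, and it stays
hard when revealing is required of observations alone, a variant we do not
study. Both loggers carry information across arbitrarily long gaps, and both
rates are exponentially below $C_A^H$. We take from these papers the
mechanism of a reset that erases the unknown while the choice of reset
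discloses the logger's memory. The memory-independent hold probability and
the tunable first transition are as in \citet{luo2026}. We show that one
step of memory is enough and that the full rate $C_A^H$ is attained. At the
exact constants of \citet[Theorem~4.1]{jajoo2026}, the minimax rate is $6^H$
(Proposition~\ref{prop:six}). The boundary case needs a different
construction.

On the positive side, \citet[Theorem~5]{zhang2025} treat memoryless loggers,
for which $\chi=0$. We follow their use of maximum likelihood and belief
coverage. \citet[Theorem~2]{luo2026} allow history-dependent loggers for a
memoryless target. They assume observable value representations that are
valid at every history and shared by all candidates. Our guarantee does not
assume such representations and uses only behavior-marginal quantities.
Policies that discard their memory at a checkpoint were used by
\citet{kwon2024} for latent MDPs. All our results concern statistical
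complexity with fixed offline data.

\section{Two constructions}
\label{sec:construction}
Each construction has two candidates $M_\theta$, $\theta\in\{-1,+1\}$, and
actions $\{-1,0,+1\}$. We call action $0$ \emph{hold} and actions $\pm1$
\emph{gates}. The target always holds. The only reward is a terminal bit $Y$.
Fix an accuracy $0<\epsilon\le1/8$ and write $\eta=1/C_A$.

\subsection{Two lanes and a logger with one step of memory}
\label{sec:lanes}
Let $H\ge3$. The process starts in a state $\star$ and afterwards occupies a
lane $s_h\in\{-1,+1\}$. Gate $g$ moves it to lane $g$. Hold keeps the lane,
except at stage 1, where it leads to lane $+1$ with probability
$1/2+2\theta\epsilon$. Observations are blank until stage $H$, which shows
$Y=\one\{s_H=+1\}$.

The logger is a Markov chain on actions with a parameter $\kappa\in(0,1)$.
With $a_0=0$,
\begin{equation}
 \pb(0\mid a_{h-1})=\eta,\qquad
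 \pb(g\mid a_{h-1})=(1-\eta)\,\frac{1+\kappa g a_{h-1}}2,\quad g=\pm1 .
 \label{eq:lanelogger}
\end{equation}
When $\eta$ is small, the previous action almost always equals the lane.
The next action is then a noisy copy of the lane, with correlation close to
$\kappa$.

\subsection{Colored corridors for the boundary case}
\label{sec:colors}
The logger in \eqref{eq:lanelogger} is sometimes unsure of the lane, and at
the threshold there is no room for this loss. In the second construction,
the logger's memory separates exactly the one pair of states that a gate
does not separate. That pair differs between the candidates.

Let $H\ge4$, $\lambda\in(0,1)$, and $\eta\le(1-\sqrt\lambda)/4$. There are
three \emph{corridor} states $u_{-1},u_{+1},r$ and three \emph{junction}
states $\star,d_{-1},d_{+1}$. Stage 1 has only $\star$, stage 2 has only the
corridor states, and later stages have the five states other than $\star$.
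State $u_x$ has color $x$, and in $M_\theta$ state $r$ has color $\theta$.
\begin{itemize}
 \item In a corridor of color $x$, hold keeps the state and either gate
 leads to $d_x$.
 \item At a junction, gate $x$ leads to $u_x$. Hold draws a fresh hidden
 color $X\in\{-1,+1\}$ and leads to $r$ if $X=\theta$, and to $u_X$
 otherwise. The draw is fair at $d_{\pm1}$, while
 $\Pp(X=+1)=1/2+2\epsilon$ at $\star$.
 \item A junction emits its own name. A corridor emits a blank before stage
 $H$, and emits the reward $Y=\one\{s_H=r\}$ at stage $H$. An episode that
 ends at a junction has reward zero.
\end{itemize}
The logger acts uniformly at junctions and at stage $H$. Its memory is
$m=+1$ if its latest junction action was hold, and $m=-1$ otherwise. In a
corridor at stage $2\le h<H$, it holds with probability $\eta_h$ and takes
gate $g$ with probability $(1-\eta_h)(1+\kappa_hgm)/2$, where
\begin{equation}
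 \eta_h=\begin{cases}1/2,&h=2,\\ \eta,&h\ge3,\end{cases}
 \qquad
 \kappa_h=\begin{cases}\sqrt\lambda,&h\le H-2,\\
                       \sqrt{\lambda/(1-\eta)},&h=H-1.\end{cases}
 \label{eq:colorlogger}
\end{equation}

\paragraph{Why the logs are uninformative.}
In both constructions the target value is $1/2+2\theta\epsilon$. With two
lanes, any gate overwrites the only variable that depends on $\theta$. With
colored corridors, the learner may see the biased color $X$ or the reward
$\one\{X=\theta\}$, but never both, and the law of $X$ does not involve
$\theta$. In each case, only an episode that holds throughout carries
information about the candidate.

\section{Setup and coverage conditions}
\label{sec:setup}
We use the setting of \citet{zhang2025} and \citet{jajoo2026}. A POMDP has
finite state sets $\mathcal S_h$, observation sets $\mathcal O_h$, and a
finite action set. At stage $h\le H$, the state $s_h$ emits
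$o_h\sim O_h(\cdot\mid s_h)$. A policy then draws $a_h$ given $o_h$ and the
history $\tau_{h-1}=(o_1,a_1,\ldots,o_{h-1},a_{h-1})$. For $h<H$, the next
state is $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$. Rewards are known functions of
the observations, normalized so that the total return lies in $[0,1]$. The
expected return of $\pi$ in $M$ is $J_M(\pi)$. The last action has no effect,
so we drop it and write $P_M^\pi$ for the law of $(\tau_{H-1},o_H)$.

An \emph{instance} consists of a logger $\pb$, a target $\pe$, and a finite
class $\calM$ of POMDPs with common spaces and rewards. The learner knows the
instance and receives $n$ independent episodes from $P_M^{\pb}$ for an
unknown $M\in\calM$. A possibly randomized estimator $\widehat J$ is
\emph{$(\epsilon,\delta)$-accurate} if, for every $M\in\calM$, the event
$|\widehat J-J_M(\pe)|>\epsilon$ has probability at most $\delta$.

For a candidate $M$ and a stage $h<H$, the future is
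$F_h=(o_h,a_h,\ldots,a_{H-1},o_H)$. The belief, state prior, and
behavior-marginal outcome matrix are
\begin{gather*}
 b_{M,h}(\tau)(s)=\Pp_M(s_h=s\mid\tau_{h-1}=\tau),\qquad
 p_{M,h}(s)=\Pp_M^{\pb}(s_h=s),\\
 U_{M,h}(f,s)=\Pp_M^{\pb}(F_h=f\mid s_h=s).
\end{gather*}
Zero rows of $U_{M,h}$ are removed. We suppress the subscripts $M,h$ when
they are clear. For a matrix, $\|\cdot\|_1$ is the largest absolute column
sum and $\|\cdot\|_2$ is the spectral norm.

\begin{definition}[Coverage and revealing; \citealp{zhang2025}]
\label{def:coverage}
Put
\[
 \Sigma=\E^{\pb}[b(\tau_{h-1})b(\tau_{h-1})^\top],\quad
 G=U^\top\diag(U\one)^{-1}U,\quad
 K=\diag(p)U^\top\diag(Up)^{-1}U .
\]
An instance has \emph{action coverage} $C_A$ if the logger gives every action
probability at least $1/C_A$ at every history. It has \emph{belief coverage}
$C_H$, \emph{revealing constant} $C_F$, or \emph{prior-weighted revealing
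constant} $\widetilde C_F$ if, for all $M\in\calM$ and $h<H$, respectively,
\[
 \lambda_{\min}(\Sigma)\ge1/C_H,\qquad \|G^{-1}\|_1\le C_F,\qquad
 \|K^{-1}\|_1\le\widetilde C_F .
\]
\end{definition}

Necessarily $C_F\ge1$ and $C_H\ge|\mathcal S_h|$. These constants do not
measure how much the logger depends on history, so we add one that does.

\begin{definition}[Restart variance]
\label{def:restart}
A \emph{restart policy} $\mu^h$ chooses $a_t$, $h\le t<H$, using only
$(o_h,a_h,\ldots,o_t)$. Its importance weight is
\[
 W_h=\prod_{t=h}^{H-1}
 \frac{\mu^h(a_t\mid o_h,a_h,\ldots,o_t)}{\pb(a_t\mid\tau_{t-1},o_t)} .
\]
An instance has \emph{restart variance} $\chi$ if for every $h<H$ there is a
restart policy such that
\[
 \Var_M^{\pb}(W_h\mid s_h=s)\le\chi
 \qquad\text{for all }M\in\calM,\ s\in\mathcal S_h .
\]
\end{definition}

A restart policy may use everything it sees from stage $h$ onward, and it is
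unrelated to the target. A memoryless logger is its own restart policy, so
it has $\chi=0$. Section~\ref{sec:interpretation} bounds $\chi$ from the
logger alone. Logarithms are natural, and $\kl(x,y)$ is the relative entropy
of $\Ber(x)$ with respect to $\Ber(y)$.

\section{Main result}
\label{sec:main}
\begin{theorem}[Sharp threshold for offline evaluation]
\label{thm:main}
Fix $C_F\ge1$, $\chi\ge0$, $0<\epsilon\le1/8$, and $0<\delta<1/2$. Let
\[
 \Delta=1-(C_F-1)\chi .
\]
\begin{enumerate}[label=(\roman*)]
\item Suppose $\Delta<0$. Put $\kappa=\sqrt{\chi/(1+\chi)}$, so that
$\kappa^2C_F>1$, and let $C_A$ be large enough that
\begin{equation}
 C_A\ge\frac{3-\kappa}{1-\kappa},\qquad
 \Bigl(1-\frac1{C_A}\Bigr)^4\kappa^2C_F\ge1 .
 \label{eq:largeCA}
\end{equation}
For every $H\ge3$ there is an instance with constants $C_A$,
$C_H=2C_A/(C_A-1)\le3$, $C_F$, $\widetilde C_F=C_F$, and $\chi$ on which
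every $(\epsilon,\delta)$-accurate estimator requires
\begin{equation}
 n\ge\frac{C_A^{H-1}\kl(1-\delta,\delta)}{36\epsilon^2}.
 \label{eq:lowerabove}
\end{equation}
It has at most two states per stage, and its logger depends only on the
previous action.

\item Suppose $\Delta=0$ and $C_A\ge4/(1-C_F^{-1/2})$. For every $H\ge4$
there is an instance with constants $C_A$, $C_H=156$, $C_F$, and $\chi$ on
which every $(\epsilon,\delta)$-accurate estimator requires
\begin{equation}
 n\ge\frac{C_A^{H-3}\kl(1-\delta,\delta)}{6\epsilon^2}.
 \label{eq:lowerat}
\end{equation}
It has at most five states per stage, and its logger has one bit of memory.

\item Suppose $\Delta>0$. On every instance with constants
$C_A,C_H,C_F,\chi$, the target value of the maximum-likelihood candidate is
$(\epsilon,\delta)$-accurate whenever
\begin{equation}
 n\ge\frac{32H^2C_A^2C_H^3C_F^2(1+\chi)}{\Delta^2\epsilon^2}
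      \log\frac{|\calM|}{\delta}.
 \label{eq:upper}
\end{equation}
This also holds with $\widetilde C_F$ in place of $C_F$, both in the
hypothesis and in $\Delta$.
\end{enumerate}
The instances in (i) and (ii) have two candidates, three actions, and a
deterministic memoryless target.
\end{theorem}

Part (i) applies to every $C_F>1$, on choosing $\chi>1/(C_F-1)$. Its belief
coverage tends to the best possible value for two states as $C_A$ grows.
Hardness therefore persists when both constants are arbitrarily close to
ideal.

\begin{corollary}[Minimax dependence on the horizon]
\label{cor:rate}
Fix $k\ge2$ and $0<\delta\le1/4$. Let $N_H$ be the least $n$ such that every
instance with $|\calM|\le k$ and constants $C_A,C_H,C_F,\chi$ has an
$(\epsilon,\delta)$-accurate estimator. If $\Delta<0$, $C_H\ge3$, $H\ge3$,
and \eqref{eq:largeCA} holds, then
\[
 \frac{C_A^{H-1}\log(1/\delta)}{144\epsilon^2}\le N_H\le
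 \left\lceil\frac{3C_A^{H-1}\log(2/\delta)}{\epsilon^2}\right\rceil .
\]
More generally, fix any $C_F,\chi$, any $C_H\ge156$, and any $C_A$ that is
sufficiently large in terms of $C_F,\chi$. Then, for $H\ge4$,
\[
 N_H=\begin{cases}
 O\bigl(H^2\epsilon^{-2}\log(k/\delta)\bigr),&(C_F-1)\chi<1,\\[2pt]
 \Theta\bigl(C_A^{H}\epsilon^{-2}\log(1/\delta)\bigr),&(C_F-1)\chi\ge1,
 \end{cases}
\]
with implied constants that depend only on $C_A,C_H,C_F,\chi$.
\end{corollary}

Appendix~\ref{app:lower} proves parts (i) and (ii).
Section~\ref{sec:estimators} describes the two estimators, and
Appendix~\ref{app:upper} proves part (iii) and the corollary.

\subsection{Proof outline}
\textbf{Hardness.} A noisy copy of a fair bit with correlation $\kappa$ has
revealing constant $\kappa^{-2}$. Reweighting the copy to a fair coin has
variance $\kappa^2/(1-\kappa^2)$. These two numbers lie on the curve
$(C_F-1)\chi=1$. The two-lane family approaches the curve as $\eta\to0$, and
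the colored corridors reach it. A two-point testing argument then turns the
probability of the all-hold episode into a sample bound.

\textbf{Tractability.} We split the outcome matrix into a multiple of the
outcome matrix of the restart policy and a remainder. After normalization,
the whole matrix has smallest singular value at least $C_F^{-1/2}$, and the
remainder has norm at most $\sqrt{\chi/(1+\chi)}$. The first number exceeds
the second exactly when $\Delta>0$. The restarted future then determines the
belief through a linear map that does not depend on the history. Belief
coverage transfers this relation from the logger to any target.

\section{The estimators and their error}
\label{sec:estimators}
Below the threshold, choose a candidate $\widehat M$ that maximizes the
likelihood of the data and return $J_{\widehat M}(\pe)$. The logging
probabilities are a common factor of all the likelihoods. Thus neither the
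logger nor the restart policies are needed to compute $\widehat M$. Its
accuracy follows from a comparison between candidates. Write
$\Hel(P,P')^2=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$.

\begin{theorem}[Logged laws control all policies]
\label{thm:transfer}
Under the hypotheses of Theorem~\ref{thm:main}(iii), for all
$M,M'\in\calM$ and every history-dependent policy $\pi$,
\[
 \TV(P_M^\pi,P_{M'}^\pi)\le
 \frac{4HC_AC_H^{3/2}C_F\sqrt{1+\chi}}{\Delta}\,
 \Hel(P_M^{\pb},P_{M'}^{\pb}).
\]
\end{theorem}

At and above the threshold, the matching estimator ignores the candidates.
Multiply the return of each episode by
$\prod_{h<H}\pe(a_h\mid\tau_{h-1},o_h)/\pb(a_h\mid\tau_{h-1},o_h)$ and average
over episodes. Its guarantee is standard.

\begin{proposition}[Importance sampling]
\label{prop:is}
Under action coverage $C_A$ alone, this estimator is
$(\epsilon,\delta)$-accurate for $\epsilon\le1$ whenever
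$n\ge3C_A^{H-1}\epsilon^{-2}\log(2/\delta)$.
\end{proposition}

\section{Why short logger memory is insufficient}
\label{sec:interpretation}
The logger in \eqref{eq:lanelogger} uses nothing older than one step, and its
instance is still as hard as any with the same action coverage. The
threshold concerns the strength of the dependence on the past, compared with
the revealing constant. That strength can be bounded without reference to
the environment.

\begin{proposition}[Restart variance from the logger alone]
\label{prop:memory}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that
$\sum_a\pb(a\mid\tau',o)^2/\pb(a\mid\tau,o)\le1+v_j$ whenever $\tau,\tau'$
have the same length and agree in their last $j$ observation--action pairs.
Then one can take $\chi=\prod_{j=0}^{H-2}(1+v_j)-1$.
\item Suppose that the logger depends only on $(h,o_{h-1},a_{h-1},o_h)$, and
that changing $(o_{h-1},a_{h-1})$ changes each action probability by a factor
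of at most $\Gamma>1$. Then one can take $\chi=(\Gamma-1)^2/(4\Gamma)$.
\end{enumerate}
\end{proposition}

By (a), a logger with an unbounded window has bounded restart variance
whenever $\sum_jv_j$ is finite. By (b), evaluation is polynomial for one-step
loggers with ratio $\Gamma$ whenever
\[
 C_F<\Bigl(\frac{\Gamma+1}{\Gamma-1}\Bigr)^2 .
\]
This constant cannot be increased. The logger \eqref{eq:lanelogger} with
$\kappa=(\Gamma-1)/(\Gamma+1)$ has ratio $\Gamma$, and
Theorem~\ref{thm:main}(i) makes it exponentially hard for every larger $C_F$.

The bound \eqref{eq:upper} grows as the threshold is approached. Polynomial
growth in $1/\Delta$ is necessary.

\begin{proposition}[Cost of a small margin]
\label{prop:margin}
Fix $\lambda$ and $\eta$ as in Section~\ref{sec:colors}. The colored-corridor
instance has restart variance $\chi=\lambda/(1-\lambda)$ and a revealing
constant $C_F<1/\lambda$ for which $\Delta=\frac38\eta^{H-3}$. Every
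$(\epsilon,\delta)$-accurate estimator for it requires
$n\ge\kl(1-\delta,\delta)/(16\Delta\epsilon^2)$.
\end{proposition}

Here $H=O(\log(1/\Delta))$, so the factor $\Delta^{-2}$ in \eqref{eq:upper}
cannot be replaced by $\Delta^{-t}$ for any $t<1$. Both propositions are
proved in Appendix~\ref{app:memory}.

\section{Discussion}
Behavior-marginal revealing guarantees efficient evaluation exactly when it
is stronger than the logger's memory could account for. Otherwise, knowing
two candidate models does not improve on the exponential rate of importance
sampling in the worst case. Three quantitative questions remain. Our lower
bounds near the curve need $C_A$ large in terms of $C_F$ and $\chi$, and the
tractable region may be larger when $C_A$ is small. The optimal exponent of
$1/\Delta$ lies between one and two. For prior-weighted revealing we identify
the same curve, but do not settle the points on it.

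\appendix
\section{Complete proofs of the lower bounds}
\label{app:lower}
Stage 1 has a single state in every construction. There $\Sigma=G=K=1$, and
the logger is its own restart policy. We therefore check the matrix
conditions and the restart variance only for $2\le h<H$.

\subsection{Testing and two-state revealing}
The first lemma is the usual two-point bound. The second restates
calculations from Appendix~A of \citet{jajoo2026}.

\begin{lemma}[One informative action sequence]
\label{lem:testing}
Suppose that $M_\theta$ has target value $1/2+2\theta\epsilon$, with
$\epsilon\le1/8$. Suppose that the two logged laws agree on every episode
with a gate before stage $H$. Suppose that the remaining episodes have total
probability $\omega$, differ only in $Y$, and have
$Y\sim\Ber(1/2+2\theta\epsilon)$. Then, for $\delta<1/2$, every
$(\epsilon,\delta)$-accurate estimator requires
\[
 n\ge\frac{\kl(1-\delta,\delta)}
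          {\omega\kl(1/2+2\epsilon,1/2-2\epsilon)}
  \ge\frac{\kl(1-\delta,\delta)}{36\,\omega\epsilon^2}.
\]
\end{lemma}
\begin{proof}
The relative entropy between the laws of $n$ episodes is
$n\omega\kl(1/2+2\epsilon,1/2-2\epsilon)$. The event $\widehat J>1/2$ has
probability at least $1-\delta$ in $M_{+1}$ and at most $\delta$ in $M_{-1}$.
Data processing gives the first inequality. By convexity,
$\log\frac{1+x}{1-x}\le2x\log3$ on $[0,1/2]$. Hence
\[
 \kl(1/2+2\epsilon,1/2-2\epsilon)
 =4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}
 \le32\epsilon^2\log3\le36\epsilon^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Two-state revealing]
\label{lem:twostate}
Let $s_h\in\{-1,+1\}$ have mean $\bar s\in(-1,1)$. For two laws $P,P'$, put
\[
 \gamma(P,P')=\frac12\sum_z\frac{(P(z)-P'(z))^2}{P(z)+P'(z)} .
\]
Let $V$ be a function of $F_h$, with law $P_\pm$ given $s_h=\pm1$. Then
\[
 \|G^{-1}\|_1\le\frac1{\gamma(P_+,P_-)},\qquad
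 \|K^{-1}\|_1\le(1+|\bar s|)\frac{\Var(s_h)\Var(V)}{\Cov(s_h,V)^2},
\]
where the second bound is for real $V$ and the denominators are assumed
nonzero. Also $\gamma(\Ber(x),\Ber(y))\ge(x-y)^2$.
\end{lemma}
\begin{proof}
Let $U_\pm$ be the columns of $U$ and $\gamma=\gamma(U_+,U_-)$. The matrix
$G$ is symmetric and stochastic, with off-diagonal entry
$\sum_fU_+U_-/(U_++U_-)=(1-\gamma)/2$. Inverting it gives
$\|G^{-1}\|_1=1/\gamma$. Cauchy--Schwarz on each level set of $V$ gives
$\gamma\ge\gamma(P_+,P_-)$.

The entries of $K$ are $K(s',s)=\E[\Pp(s_h=s'\mid F_h)\mid s_h=s]$, so its
columns sum to one. With $\xi=\frac14\E\Var(s_h\mid F_h)$, its off-diagonal
entries are $\xi/p(+1)$ and $\xi/p(-1)$. Since $\Var(s_h)=4p(+1)p(-1)$,
\[
 \det K=1-\frac{\xi}{p(+1)p(-1)}
 =\frac{\Var(\E[s_h\mid F_h])}{\Var(s_h)}
 \ge\frac{\Cov(s_h,V)^2}{\Var(s_h)\Var(V)}
\]
by Cauchy--Schwarz. The off-diagonal entries differ by
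$(1-\det K)|\bar s|$. Inversion therefore gives
$\|K^{-1}\|_1=(1+(1-\det K)|\bar s|)/\det K$, which proves the second bound.
Finally, $\gamma(\Ber(x),\Ber(y))=(x-y)^2/((x+y)(2-x-y))$, and the
denominator is at most one.
\end{proof}

\subsection{Above the threshold}
\begin{lemma}[Constants of the two-lane family]
\label{lem:lanes}
If $C_A\ge(3-\kappa)/(1-\kappa)$, the instance of Section~\ref{sec:lanes} has
action coverage $C_A$ and constants
\[
 C_H=\frac2{1-\eta},\qquad C_F=\frac1{\kappa^2(1-\eta)^3},\qquad
 \widetilde C_F=\frac1{\kappa^2(1-\eta)^4},\qquad
 \chi=\frac{\kappa^2}{1-\kappa^2}.
\]
\end{lemma}
\begin{proof}
The hypothesis is equivalent to $(1-\eta)(1-\kappa)/2\ge\eta$, which is action
coverage. The law of the action sequence is invariant under a global change
of sign. Thus each gate has probability $(1-\eta)/2$ at every stage.

Fix $2\le h<H$. With probability $1-\eta^{h-1}$ a gate has occurred. The
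latest gate is then fair and determines the lane. Hence
$\Sigma\succeq\frac{1-\eta}2I$. Also
$\bar s=\E s_h=4\theta\epsilon\eta^{h-1}$, so $|\bar s|\le\eta$.

If $a_{h-1}\ne0$, then $a_{h-1}=s_h$. Therefore
$\E[a_{h-1}\mid s_h=s]=s(1-\eta)/(1+s\bar s)$. Given $a_{h-1}$, the action
$a_h$ is independent of $s_h$, so
\[
 \Pp(a_h=g\mid s_h=s)
 =\frac{1-\eta}2\Bigl(1+\kappa gs\,\frac{1-\eta}{1+s\bar s}\Bigr),
 \qquad g=\pm1 .
\]
For each gate, the probabilities in the two lanes differ by
$\kappa(1-\eta)^2/(1-\bar s^2)\ge\kappa(1-\eta)^2$. The four probabilities sum
to $2(1-\eta)$. Apply Lemma~\ref{lem:twostate} with $V=a_h$. Cauchy--Schwarz
over the two gates gives
\[
 \gamma(P_+,P_-)\ge\frac12\cdot\frac{(2\kappa(1-\eta)^2)^2}{2(1-\eta)}
 =\kappa^2(1-\eta)^3,
\]
which proves the value of $C_F$. Moreover $\E a_h=0$, $\Var(a_h)=1-\eta$, and
$\E[s_ha_h]=\kappa(1-\eta)\E[s_ha_{h-1}]=\kappa(1-\eta)^2$. Thus
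$\|K^{-1}\|_1\le(1+\eta)\kappa^{-2}(1-\eta)^{-3}
\le\kappa^{-2}(1-\eta)^{-4}$.

Let $\mu^h$ follow \eqref{eq:lanelogger} with $a_{h-1}$ replaced by zero. It
agrees with the logger after stage $h$, so $W_h=1/(1+\kappa a_ha_{h-1})$.
Condition on the history and the state. The weight has mean one, and it
equals one if $a_{h-1}=0$. Otherwise its second moment is
\[
 \eta+\frac{1-\eta}2\Bigl(\frac1{1+\kappa}+\frac1{1-\kappa}\Bigr)
 \le\frac1{1-\kappa^2}.
\]
Averaging over histories given the state proves the value of $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Use the two-lane family with the stated $\kappa$. Lemma~\ref{lem:lanes} and
\eqref{eq:largeCA} give all the constants. The actions have the same law in
both candidates, and the observations before stage $H$ are blank. If a gate
occurs before stage $H$, the last such gate determines $Y$ in the same way in
both. Lemma~\ref{lem:testing} therefore applies with $\omega=\eta^{H-1}$.
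\end{proof}

\subsection{At the threshold}
Consider the instance of Section~\ref{sec:colors}. Fix $2\le h<H$ and suppose
that $s_h$ is a corridor state. Whatever the state and memory, the first gate
from stage $h$ onward occurs at stage $t<H$ with probability $w_t$, and there
is no such gate with probability $\alpha$, where
\[
 w_t=(1-\eta_t)\prod_{j=h}^{t-1}\eta_j,\qquad
 \alpha=\prod_{j=h}^{H-1}\eta_j .
\]
The choice of $\kappa_{H-1}$ gives
$w_{H-1}\kappa_{H-1}^2=\lambda(w_{H-1}+\alpha)$. Consequently, for every $h$,
\begin{equation}
 \sum_{t=h}^{H-1}w_t=1-\alpha,\qquad
 \sum_{t=h}^{H-1}w_t\kappa_t^2=\lambda .
 \label{eq:budget}
\end{equation}

\begin{lemma}[Action and belief coverage]
\label{lem:colorcoverage}
The instance has action coverage $C_A$ and belief coverage $156$.
\end{lemma}
\begin{proof}
Uniform actions and holds have probability at least $\eta$, since
$\eta\le1/4$. A corridor gate before stage $H-1$ has probability at least
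$(1-\sqrt\lambda)/4\ge\eta$. At stage $H-1$ it has probability at least
\[
 \tfrac12\bigl(1-\eta-\sqrt{\lambda(1-\eta)}\bigr)
 \ge\tfrac12(1-\sqrt\lambda-\eta)\ge\eta .
\]

Let $\nu_h$ be the probability that $s_h$ is a corridor state. Then
$\nu_2=1$, $\nu_3=1/2$, and $\nu_{h+1}=1-(1-\eta)\nu_h$ for $h\ge3$. This map
preserves $[1/2,(1+\eta)/2]$, so $\nu_h\in[1/2,5/8]$ for $h\ge3$.

The history $\tau_{h-1}$ determines whether $s_h$ is a corridor or a junction.
In either case the latest junction action before stage $h$ is conditionally
uniform, because hold probabilities in corridors do not depend on it. If that
action was gate $x$, the belief is concentrated on $u_x$ or on $d_x$,
respectively. If it was hold and $s_h$ is a corridor state, the belief puts
mass $\rho\in[1/4,3/4]$ on $r$ and $1-\rho$ on $u_{-\theta}$. For such $\rho$
and all real $y,z$,
\begin{equation}
 z^2+(\rho y+(1-\rho)z)^2\ge\frac{y^2+z^2}{26},
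 \label{eq:form}
\end{equation}
because this quadratic form has determinant $\rho^2\ge1/16$ and trace at most
$13/8$. Hence, for every vector $v$,
\[
 v^\top\Sigma v\ge
 \frac16\Bigl(v(u_\theta)^2+\frac{v(r)^2+v(u_{-\theta})^2}{26}\Bigr)
 +\frac18\bigl(v(d_{-1})^2+v(d_{+1})^2\bigr)\ge\frac{\|v\|_2^2}{156}.
\]
At $h=2$ the junction coordinates are absent.
\end{proof}

\begin{lemma}[Revealing]
\label{lem:colorreveal}
In both candidates, $\|G^{-1}\|_1\le1/\lambda$.
\end{lemma}
\begin{proof}
The matrix $G$ is symmetric and stochastic, with entries
\[
 G(s,s')=\sum_f\frac{U(f,s)U(f,s')}{\sum_{s''}U(f,s'')} .
\]
The observation $o_h$ identifies each junction, so the junctions contribute an
identity block. It remains to find the futures shared by two corridor states.

State $r$ is entered only by a hold at a junction, and $u_\theta$ only by a
gate at a junction. Thus $m=+1$ in $r$ and $m=-1$ in $u_\theta$. These two
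states have different terminal rewards, so they share only futures that exit
to $d_\theta$. No other state produces those futures. A future whose first
gate is $g$ at stage $t$ has probability
\[
 w_t\frac{1+\kappa_tg}2\,\varphi\ \text{ from }r,\qquad
 w_t\frac{1-\kappa_tg}2\,\varphi\ \text{ from }u_\theta .
\]
Here $\varphi$ is the probability of the continuation from $d_\theta$. It is
common to both states, since the logger ignores and then overwrites its
memory at a junction. Summing over continuations and using \eqref{eq:budget},
\[
 \beta:=G(r,u_\theta)=\sum_{t=h}^{H-1}\sum_{g=\pm1}w_t\frac{1-\kappa_t^2}4
 =\frac{1-\alpha-\lambda}2 .
\]
States $u_\theta$ and $u_{-\theta}$ share only the gate-free future with
$Y=0$. It has probability $\alpha$ from each of them and zero from $r$.
States $r$ and $u_{-\theta}$ differ in both color and reward, so they share no
future. In the order $(r,u_\theta,u_{-\theta})$, the corridor block is
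\begin{equation}
 G_c=\begin{pmatrix}
 1-\beta&\beta&0\\
 \beta&1-\beta-\alpha/2&\alpha/2\\
 0&\alpha/2&1-\alpha/2
 \end{pmatrix}.
 \label{eq:block}
\end{equation}
In its three columns, the diagonal entry exceeds the sum of the other entries
by $\lambda+\alpha$, $\lambda$, and $\lambda+2\beta$. The triangle inequality
now gives $\|G_cv\|_1\ge\lambda\|v\|_1$, which is the diagonal-dominance
argument of \citet{varah1975}.
\end{proof}

\begin{lemma}[Restart variance]
\label{lem:colorrestart}
The instance has restart variance $\lambda/(1-\lambda)$.
\end{lemma}
\begin{proof}
From the first junction it sees, $\mu^h$ copies the logger. This needs no
information from before stage $h$. In particular $W_h=1$ if $s_h$ is a
junction. If $o_h$ is blank, let $\mu^h$ take its first gate $g$ at stage $t$,
or take no gate, with respective probabilities
\[
 \frac{w_t(1-\kappa_t^2)}{2(1-\lambda)},\qquad \frac{\alpha}{1-\lambda}.
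\]
These sum to one by \eqref{eq:budget}, and their successive conditional
probabilities define a policy that does not involve $\theta$. The logger's
corresponding probabilities are $w_t(1+\kappa_tgm)/2$ and $\alpha$. Hence
$W_h=(1-\kappa_tgm)/(1-\lambda)$ in the first case and $W_h=1/(1-\lambda)$ in
the second. Under $\mu^h$ the gate is fair given its time. Conditional on the
history and the state, we obtain
$\E^{\pb}W_h^2=\E^{\mu^h}W_h=1/(1-\lambda)$ and $\E^{\pb}W_h=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\Delta=0$, then $C_F>1$. With $\lambda=1/C_F$ we have
$\chi=\lambda/(1-\lambda)$.
Lemmas~\ref{lem:colorcoverage}--\ref{lem:colorrestart} give all the constants.

Cut an episode at its junctions. Each segment begins with a junction action
and closes with a junction name or with $Y$, and all observations in between
are blank. The actions determine where a segment closes and which of the two
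types its closing symbol has. The probability of the episode is the product
of the logging probabilities, which are common to the candidates, and of the
probabilities of the closing symbols.

A segment that begins with gate $x$ closes with $d_x$ or $Y=0$ in both
candidates. A segment that begins with hold closes with $d_X$ or
$Y=\one\{X=\theta\}$. The law of $d_X$ does not depend on $\theta$. Neither
does the law of $Y$ when $X$ is fair. The only remaining case is a segment
that begins with hold at $\star$ and reaches stage $H$ without a gate. It has
probability $\omega=\frac13\cdot\frac12\cdot\eta^{H-3}$, and then
$Y\sim\Ber(1/2+2\theta\epsilon)$. Lemma~\ref{lem:testing} gives
\eqref{eq:lowerat}.
\end{proof}

\section{Proofs for the estimators}
\label{app:upper}
Assume the hypotheses of Theorem~\ref{thm:main}(iii). In this appendix $C_F$
denotes whichever of the two revealing constants is assumed.

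\subsection{Revealing survives a restart}
Fix a candidate and a stage $h<H$. Let $Q(f,s)$ be the probability of future
$f$ when the process starts from $s_h=s$ and follows $\mu^h$. The weight $W_h$
replaces each logging probability by that of $\mu^h$, so
\begin{equation}
 \Pp^{\pb}(\tau_{h-1}=\tau,s_h=s,F_h=f)\,W_h(\tau,f)
 =\Pp^{\pb}(\tau_{h-1}=\tau,s_h=s)\,Q(f,s).
 \label{eq:reweight}
\end{equation}
Summing over $\tau$ gives $Q(f,s)=\E^{\pb}[W_h\one\{F_h=f\}\mid s_h=s]$. In
particular, $Q$ vanishes wherever $U$ does, $\E^{\pb}[W_h\mid s_h]=1$, and
$\E^{\pb}[W_h^2\mid s_h]\le1+\chi$.

\begin{lemma}[A history-free decoder]
\label{lem:decoder}
There is a matrix $\Psi$ with $\Psi Q=I$ and
$\|\Psi\|_1\le\Lambda:=2C_F\sqrt{C_H}/\Delta$.
\end{lemma}
\begin{proof}
Let $q$ be the uniform law on $\mathcal S_h$, or $q=p$ in the prior-weighted
case. Belief coverage gives $p(s)=\E b(s)\ge\E b(s)^2\ge1/C_H$. Hence
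$|\mathcal S_h|\le C_H$, and $q(s)\ge1/C_H$ in both cases. Restrict to the
nonzero rows of $U$, and put
\begin{gather*}
 D=\diag(q),\qquad Z=\diag(Uq),\qquad \Pi=DU^\top Z^{-1},\\
 \mathbf U=Z^{-1/2}UD^{1/2},\qquad \mathbf Q=Z^{-1/2}QD^{1/2}.
\end{gather*}
The columns of $\Pi$ are probability vectors. The matrix $\Pi U$ is $G$ or
$K$, according to the choice of $q$. It also equals
$D^{1/2}\mathbf U^\top\mathbf UD^{-1/2}$. A spectral radius is at most any
induced norm, so
\begin{equation}
 \|(\mathbf U^\top\mathbf U)^{-1}\|_2\le C_F,\qquad
 \|\mathbf U^\dagger\|_2\le\sqrt{C_F},\qquad\text{where }
 \mathbf U^\dagger=(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top .
 \label{eq:signal}
\end{equation}

Set $c=1/(1+\chi)$ and $\mathbf R=\mathbf U-c\mathbf Q$. Let $\E_q$ denote
expectation when $s_h\sim q$ and $(\tau_{h-1},F_h)$ has its logged conditional
law given $s_h$. Then $F_h$ has law $Uq$. For a vector $v$, put
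$\phi(s)=v(s)/\sqrt{q(s)}$. The formula for $Q$ gives
\[
 (\mathbf Rv)(f)=\sqrt{(Uq)(f)}\;\E_q[\phi(s_h)(1-cW_h)\mid F_h=f].
\]
For every state, $\E[(1-cW_h)^2\mid s_h]\le1-2c+c^2(1+\chi)=1-c$. Jensen's
inequality therefore yields
\begin{equation}
 \|\mathbf Rv\|_2^2\le\E_q[\phi(s_h)^2(1-cW_h)^2]\le(1-c)\|v\|_2^2 .
 \label{eq:leak}
\end{equation}

By \eqref{eq:signal} and \eqref{eq:leak},
$\|\mathbf U^\dagger\mathbf R\|_2\le\varrho:=\sqrt{C_F(1-c)}$. Direct
calculation gives $1-\varrho^2=c\Delta$. Thus $\varrho<1$ and
$1-\varrho\ge c\Delta/2$. Since
$c\,\mathbf U^\top\mathbf Q
=\mathbf U^\top\mathbf U(I-\mathbf U^\dagger\mathbf R)$, the matrix
$\mathbf U^\top\mathbf Q$ is invertible and
\[
 \|(\mathbf U^\top\mathbf Q)^{-1}\|_2\le\frac{cC_F}{1-\varrho}
 \le\frac{2C_F}{\Delta}.
\]
Now $\Pi Q=D^{1/2}\mathbf U^\top\mathbf QD^{-1/2}$. For every $v$ we have
$\|D^{1/2}v\|_1\le\|v\|_2$ and $\|D^{-1/2}v\|_2\le\sqrt{C_H}\|v\|_1$. Hence
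$\|(\Pi Q)^{-1}\|_1\le\Lambda$. Take $\Psi=(\Pi Q)^{-1}\Pi$, and extend it by
zero columns to all futures.
\end{proof}

\subsection{From the logger to an arbitrary policy}
\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Primes denote quantities of $M'$. Write $P=P_M^{\pb}$, $P'=P_{M'}^{\pb}$, and
\[
 \zeta=2\Lambda\sqrt{1+\chi}\,\Hel(P,P').
\]
For a policy $\pi$ and $h<H$, let $x_h^\pi(\tau)$ be the vector with entries
$\Pp_M^\pi(\tau_{h-1}=\tau,s_h=s)$. Nothing is assumed at stage $H$, so there
we index by the observation: $x_H^\pi(\tau)$ has entries $P_M^\pi(\tau,o)$.
Let $B_h(o,a)$ have entry $T_h(s'\mid s,a)O_h(o\mid s)$ in row $s'$ and column
$s$. For $h=H-1$, multiply it on the left by the emission matrix $O_H$. Then
\[
 x_{h+1}^\pi(\tau,o,a)=\pi(a\mid\tau,o)B_h(o,a)x_h^\pi(\tau),\qquad h<H .
\]
The entries of these matrices are probabilities, so for every $\pi,\tau$ and
vector $v$,
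\begin{equation}
 \sum_{o,a}\pi(a\mid\tau,o)\|B'_h(o,a)v\|_1\le\|v\|_1 .
 \label{eq:contract}
\end{equation}

Let $\Psi'_h$ be the decoder of $M'$ from Lemma~\ref{lem:decoder}. Put
$L_h=\Psi'_hQ_h$ for $h<H$ and $L_H=I$. Define
\begin{gather*}
 z_h^\pi(\tau)=x_h^{\prime\pi}(\tau)-L_hx_h^\pi(\tau),\qquad
 e_h^\pi=\sum_\tau\|z_h^\pi(\tau)\|_1,\\
 \calE_h(o,a)=B'_h(o,a)L_h-L_{h+1}B_h(o,a).
\end{gather*}
The matrices $L_h$ and $\calE_h(o,a)$ depend on neither $\tau$ nor $\pi$.
The definitions give $e_H^\pi=2\TV(P_M^\pi,P_{M'}^\pi)$ and
\begin{equation}
 z_{h+1}^\pi(\tau,o,a)=\pi(a\mid\tau,o)
 \bigl[B'_h(o,a)z_h^\pi(\tau)+\calE_h(o,a)x_h^\pi(\tau)\bigr].
 \label{eq:recursion}
\end{equation}

\emph{Step 1: the error under the logger.}
Let $h<H$. Summing \eqref{eq:reweight} over $s$ shows that
$Q_hx_h^{\pb}(\tau)$ has entries $W_h(\tau,f)P(\tau,f)$. The same holds in
$M'$ with the same weight. Since $\Psi'_hQ'_h=I$, we have
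$z_h^{\pb}=\Psi'_h(Q'_hx_h^{\prime\pb}-Q_hx_h^{\pb})$. Factor
$|P-P'|=|\sqrt P-\sqrt{P'}|(\sqrt P+\sqrt{P'})$ and apply Cauchy--Schwarz:
\[
 e_h^{\pb}\le\Lambda\sum_{\tau,f}W_h\,|P-P'|
 \le\Lambda\Hel(P,P')\Bigl(\sqrt{\E_M^{\pb}W_h^2}
                          +\sqrt{\E_{M'}^{\pb}W_h^2}\Bigr)\le\zeta .
\]
Also $e_H^{\pb}=\|P-P'\|_1\le2\Hel(P,P')\le\zeta$, because $\Lambda\ge1$.

\emph{Step 2: the error at every state.}
Take $\pi=\pb$ in \eqref{eq:recursion} and isolate the term containing
$\calE_h$. Action coverage and \eqref{eq:contract} give
\begin{equation}
 \sum_{o,a}\E_M^{\pb}\|\calE_h(o,a)\,b(\tau_{h-1})\|_1
 \le C_A(e_{h+1}^{\pb}+e_h^{\pb})\le2C_A\zeta .
 \label{eq:defect}
\end{equation}
For any nonzero vector $y$, we have $|y^\top b|\le\|y\|_\infty$. Belief
coverage then implies
\[
 \E_M^{\pb}|y^\top b|\ge\frac{y^\top\Sigma y}{\|y\|_\infty}
 \ge\frac{\|y\|_\infty}{C_H}.
\]
Apply this to every row of every $\calE_h(o,a)$. By \eqref{eq:defect}, the
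supremum norms of all these rows sum to at most $2C_AC_H\zeta$. Hence, for
every $v$,
\begin{equation}
 \sum_{o,a}\|\calE_h(o,a)v\|_1\le2C_AC_H\zeta\|v\|_1 .
 \label{eq:uniformdefect}
\end{equation}

\emph{Step 3: the error under $\pi$.}
We have $\sum_\tau\|x_h^\pi(\tau)\|_1=1$. Equations \eqref{eq:recursion},
\eqref{eq:contract}, and \eqref{eq:uniformdefect} therefore give
$e_{h+1}^\pi\le e_h^\pi+2C_AC_H\zeta$. No action precedes stage 1, so
$e_1^\pi=e_1^{\pb}\le\zeta$. Thus $e_H^\pi\le2HC_AC_H\zeta$. Substituting
$\zeta$ and $\Lambda$ proves the theorem.
\end{proof}

\subsection{Sample bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $M$ be the true model, and let $P,P'$ be the logged laws of $M$ and of a
candidate $M'$. Apply Markov's inequality to the square root of the likelihood
ratio. The likelihood of $M'$ is at least that of $M$ with probability at most
\[
 \bigl(1-\tfrac12\Hel(P,P')^2\bigr)^n\le\exp\bigl(-n\Hel(P,P')^2/2\bigr).
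\]
By a union bound, with probability at least $1-\delta$,
$\Hel(P_M^{\pb},P_{\widehat M}^{\pb})^2\le2\log(|\calM|/\delta)/n$.
Returns lie in $[0,1]$, so a difference of values is at most the corresponding
total variation distance. Theorem~\ref{thm:transfer} and \eqref{eq:upper} now
give $|J_M(\pi)-J_{\widehat M}(\pi)|\le\epsilon$ for all $\pi$ on this event.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:is}]
Put $B=C_A^{H-1}$. Each weighted return lies in $[0,B]$ and has mean
$J_M(\pe)\le1$, so its variance is at most $B$. Bernstein's inequality bounds
the failure probability by
$2\exp(-n\epsilon^2/(2B+2B\epsilon/3))\le2\exp(-n\epsilon^2/(3B))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $\delta\le1/4$,
\[
 \kl(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta
 \ge\frac14\log\frac1\delta .
\]
The lower bounds follow from \eqref{eq:lowerabove} and \eqref{eq:lowerat}. The
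upper bounds are \eqref{eq:upper} and Proposition~\ref{prop:is}.
\end{proof}

\section{Logger memory and the margin}
\label{app:memory}
\begin{proof}[Proof of Proposition~\ref{prop:memory}]
For (a), let $\mu^h$ run the logger with $\tau_{h-1}$ replaced by an arbitrary
fixed prefix. At stage $h+j$, the real and substituted histories agree in
their last $j$ pairs. Given $s_h$, the history, and the current observation,
the corresponding factor of $W_h$ has second moment at most $1+v_j$.
Successive conditioning gives
$\E[W_h^2\mid s_h]\le\prod_{j=0}^{H-h-1}(1+v_j)$.

For (b), write $y=(o_{h-1},a_{h-1})$. Let $\mu^h$ choose its first action with
probability $\ell\min_y\pb(a\mid y,o_h)$, where $\ell=\ell(o_h)$ normalizes
the law, and let it copy the logger afterwards. Given the history, the state,
and $o_h$, the weight has mean one and lies in $[\ell/\Gamma,\ell]$. Taking
expectations in $(\ell-W_h)(W_h-\ell/\Gamma)\ge0$ bounds its conditional
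variance by
\[
 (\ell-1)(1-\ell/\Gamma)\le\frac{(\Gamma-1)^2}{4\Gamma}.
\]
The conditional mean is constant, so the bound also holds given $s_h$ alone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $N=SG_cS$, where $S=\diag(1,-1,1)$ and $G_c$ is given by
\eqref{eq:block}. The matrix $I-N$ is nonnegative, and its row sums are at most
$2\beta+\alpha=1-\lambda$. Thus $N^{-1}=\sum_{j\ge0}(I-N)^j\ge I+(I-N)$
entrywise. Since $N\one=\lambda\one+(\alpha,0,2\beta)^\top$,
\[
 \lambda N^{-1}\one=\one-N^{-1}(\alpha,0,2\beta)^\top
 \le\one-(\alpha,2\alpha\beta,2\beta)^\top\le(1-2\alpha\beta)\one .
\]
The matrix $N^{-1}$ is symmetric and nonnegative, so
$\|G_c^{-1}\|_1=\|N^{-1}\|_1\le(1-2\alpha\beta)/\lambda$.

At every stage $2\le h<H$ we have
$\frac12\eta^{H-3}\le\alpha\le\eta\le(1-\lambda)/4$. Hence
$2\beta\ge\frac34(1-\lambda)$ and $2\alpha\beta\ge(1-\lambda)\Delta$, where
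$\Delta=\frac38\eta^{H-3}$. Therefore
\[
 C_F=\frac{1-(1-\lambda)\Delta}{\lambda}\ge1
\]
is a valid revealing constant, including for the junction block. With $\chi$
from Lemma~\ref{lem:colorrestart}, it satisfies $(C_F-1)\chi=1-\Delta$.
Substituting $C_A^{H-3}=3/(8\Delta)$ in \eqref{eq:lowerat} gives the sample
bound.
\end{proof}

\section{Two variants with small action-coverage constants}
\label{app:variants}
Approaching the threshold requires a large $C_A$ in our constructions. The
importance-sampling rate itself is attained with small constants. The first
variant keeps the environments of \citet{jajoo2026} and changes only the
logger's behavior before its first gate. It meets all the conditions of
Theorem~4.1 of that paper, whose constants are
$(C_A,C_H,C_F,\widetilde C_F)=(6,3,35/9,9)$.

\begin{proposition}[The optimal rate at the original constants]
\label{prop:six}
For every $H\ge3$, there is a two-candidate instance with at most two states
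per stage, three actions, three logger memory labels, and
$(C_A,C_H,C_F,\widetilde C_F)=(6,12/5,35/9,24/5)$ on which every
$(1/8,\delta)$-accurate estimator, $\delta<1/2$, requires
$n\ge2\cdot6^{H-1}\kl(1-\delta,\delta)/\log3$.
\end{proposition}
\begin{proof}
In Section~\ref{sec:lanes}, let the hold at stage 1 lead to lane $\theta$, and
let $\Pp(Y=1\mid s_H)=1/2+s_H/4$. Use \eqref{eq:lanelogger} with $\eta=1/6$ and
$\kappa=3/5$, but replace $a_{h-1}$ by the latest gate, or by zero if there has
been none. Every action has probability at least $1/6$.

Fix $2\le h<H$. No gate has occurred with probability $w=6^{-(h-1)}\le1/6$.
Beliefs are point masses and the lanes have probabilities
$(1\pm w)/2\ge5/12$, which gives $C_H$.

With probability $\alpha=6^{-(H-h)}\le1/6$, independently of the past, the
future contains no gate. Given that it contains one, the first gate equals
$-\theta$ with probability $4/5$ from lane $-\theta$. From lane $\theta$, that
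probability is
\[
 \frac15+\frac3{10}\cdot\frac{2w}{1+w}\le\frac27 .
\]
The gap is at least $18/35$. Let $V$ record the first future gate if there is
one, and otherwise record that there is none together with $Y$. The quantity
$\gamma$ is additive over these two cases, so
\[
 \gamma(P_+,P_-)\ge(1-\alpha)\Bigl(\frac{18}{35}\Bigr)^2+\frac\alpha4
 \ge\frac56\Bigl(\frac{18}{35}\Bigr)^2+\frac1{24}>\frac9{35}.
\]
Lemma~\ref{lem:twostate} gives $C_F$. Next let $V\in\{-1,+1\}$ be the first
future gate, or $2Y-1$ if there is none. Its conditional means in the two lanes
differ by at least one, so $\Cov(s_h,V)\ge\Var(s_h)/2$. Since
$\Var(s_h)=1-w^2$, the same lemma gives $\|K^{-1}\|_1\le4/(1-w)\le24/5$.
Finally, any gate erases $\theta$, so the first bound of
Lemma~\ref{lem:testing} applies with $\epsilon=1/8$, $\omega=6^{-(H-1)}$, and
$\kl(3/4,1/4)=\frac12\log3$.
\end{proof}

With two actions, $C_A=2$ forces a uniform logger, which has $\chi=0$. Every
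larger value already permits the importance-sampling rate.

\begin{proposition}[Two actions]
\label{prop:two}
Let $C_A>2$, $H\ge3$, $\epsilon\le1/8$, and $\delta<1/2$. There is a
two-candidate instance with at most two states per stage, two actions, a
logger that depends only on the previous action, and constants $C_A$,
$C_H=52$, and $C_F=(1/2-1/C_A)^{-2}$, on which every
$(\epsilon,\delta)$-accurate estimator requires
$n\ge C_A^{H-2}\kl(1-\delta,\delta)/(18\epsilon^2)$.
\end{proposition}
\begin{proof}
In Section~\ref{sec:lanes}, keep hold and a single gate, which at stage $h$
leads to lane $(-1)^h$. The first logged action is uniform. Each later action
repeats its predecessor with probability $\eta=1/C_A<1/2$. Every action is then
marginally uniform.

Fix $2\le h<H$ and put $\sigma=(-1)^{h-1}$. A gate at stage $h-1$ forces lane
$\sigma$ and has probability $1/2$. For $h\ge3$, a gate at stage $h-2$ followed
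by hold forces lane $-\sigma$ and has probability at least $1/4$. Thus
$\Sigma\succeq I/4$. For $h=2$, \eqref{eq:form} gives $\Sigma\succeq I/52$.

In lane $-\sigma$ the previous action was hold, so $a_h$ is hold with
probability $\eta$. In lane $\sigma$ the previous action was the gate with
probability at least $1/2$, so $a_h$ is hold with probability at least $1/2$.
Lemma~\ref{lem:twostate} gives $C_F$. Any gate erases $\theta$, and
Lemma~\ref{lem:testing} applies with $\omega=\frac12\eta^{H-2}$.
\end{proof}
\end{document}
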